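# The unknown direction in sparse functional single-index regression is free when the link is rough

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a regression model with a sparse high-dimensional linear part and a functional single-index part. Novo, Aneiros and Vieu obtained, for a local minimizer lying extremely close to the true direction, the limit law that the linear coefficients would have if that direction were known. We ask when an estimator computed from the data alone can have this law. For Gaussian curves we find the efficiency bound for every non-constant link of moderate growth, continuous or not, and we attain it with a single estimator. The information lost on the direction is a matrix divided by the Sobolev energy of the link. Hence, unless this matrix vanishes, the direction costs nothing if and only if the link has no square-integrable derivative. The number of scalar covariates may grow almost as fast as $\sqrt n$, and the relevant ones are selected consistently.

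*Keywords:* Functional data analysis; Functional single-index model; Semiparametric efficiency; Non-differentiable link; Variable selection

## 1 Introduction

Functional regression must balance flexibility against dimensionality. Single-index models do so by letting a curve $\mathcal X$ act on the response only through one projection $\langle\theta_0,\mathcal X\rangle$ and an unknown link $m$. When many scalar covariates are also observed, it is natural to add a sparse linear term, whose coefficients $\beta_0$ are often the object of interest. The infinite-dimensional direction $\theta_0$ is then a nuisance parameter, and one would like to know what it costs.

Novo, Aneiros and Vieu (2021) studied this model under a Hölder condition on the link. Their limit law for $\beta_0$ carries no trace of the unknown direction, and their direction converges faster than $n^{-1/2}$ (Theorems 4.5 and 4.2 of the arXiv version). These statements concern a local minimizer in a ball of radius $o(1/n)$ centred at $\theta_0$, a ball that the statistician cannot locate. On the other hand, for a smooth link and a finite-dimensional index, an unknown direction is known to inflate the variance (Carroll et al. 1997; Liang et al. 2010). That inflation is expressed through $m'$, which a Hölder link need not have. So for which links can the known-direction law really be achieved?

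The work we know on estimating the linear part assumes a smooth link. Besides the two papers just cited, see Wang, Feng and Chen (2016) for a functional index, and Tang et al. (2017) for a finite-dimensional index with a functional linear term. For the direction alone, Balasubramanian, Müller and Sriperumbudur (2022) give rates for Gaussian curves, Saidi and Kuchibhotla (2026) allow links of locally bounded variation, and Xu et al. (2026) study efficiency under Gaussian design with a $C^6$ link.

In other models, irregularity is known to help. Parametric jumps and cusps are located faster than $n^{-1/2}$ (Ibragimov and Has'minskii 1981), as is the lag between two Brownian paths (Koike 2016). An estimated threshold does not disturb the regular parameters (Chan 1993). Closest in spirit is the adaptive location estimator of Stone (1975), whose error is $o_p(n^{-1/2})$ when the Fisher information is infinite.

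We show that the answer is decided by one number, the energy $\mathcal E(m)\in(0,\infty]$ of the link. When the energy is infinite, the known-direction law is attained with no assumption on the form, position or strength of the roughness. When it is finite, the same estimator attains the classical bound. As far as we know, the first conclusion is new even for a two-dimensional index.

Section 2 presents the model, Section 3 the estimators and Section 4 the asymptotic results. Section 5 works out an example. The proofs are in Appendix A and the lemmas in Appendix B.

## 2 The model

We observe $n$ independent copies of $(Y,X,\mathcal X)$, where
$$Y=X^\top\beta_0+m(I)+\varepsilon,\qquad I=\langle\theta_0,\mathcal X\rangle. \tag{1}$$
Here $X\in\mathbb R^p$, and $\mathcal X$ takes values in a separable Hilbert space $\mathcal H$ and has covariance operator $\Gamma$. We normalize by $\langle\Gamma\theta_0,\theta_0\rangle=1$. The set of relevant covariates is $S=\{j:\beta_{0j}\ne0\}$, of size $s$. Put
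$$\eta=X-\mathbb E(X\mid I),\qquad B_{\theta_0}=\mathbb E\,\eta\eta^\top,\qquad\sigma^2=\mathbb E\varepsilon^2 .$$
If $\theta_0$ were known, (1) would be a partial linear model. For Gaussian errors the optimal asymptotic variance would then be $\sigma^2B_{\theta_0}^{-1}$.

## 3 The estimators

### 3.1 Some initial notation

Let $\mathbb G$ be the closed span in $L^2$ of the variables $\langle\theta,\mathcal X\rangle$. We identify a direction with the variable it defines. Given $\phi_1,\dots,\phi_k\in\mathcal H$, let $V\subset\mathbb G$ be the span of the $\langle\phi_l,\mathcal X\rangle$, assumed to have dimension $k\ge2$.

The symbol $\|\cdot\|$ denotes Euclidean, Hilbert and operator norms, and $\|\cdot\|_q$ is the $L^q$ norm. For a function on $\mathbb R$, the latter is taken under the standard normal law. Let $H_j$ be the orthonormal Hermite polynomials. For $g=\sum_jg_jH_j$ we write $g_{[d]}=\sum_{j\le d}g_jH_j$.

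The tuning constants are
$$\ell=\lceil\log n\rceil,\quad K_0=\lceil\sqrt{\log n}\,\rceil,\quad K=\lceil\sqrt{\log\log n}\,\rceil,\quad\gamma=1/\ell,\quad T_0=\ell^3,\quad T=\ell^4 .$$
We split the sample into batches $0,\dots,T-1$, each of size $N=\ell\lfloor n/\ell^5\rfloor$.

### 3.2 The estimators

*Step 1: a rough start.* On batch 0, minimize to within $1/n$ the mean of $(Y-X^\top b-P(J))^2$. The minimum is over $b\in\mathbb R^p$, polynomials $P$ of degree at most $K_0$, and $J\in V$ with empirical second moment one. Call the solution $(\tilde b,\tilde P,\tilde J)$.

Choose $W=(W_1,\dots,W_{k-1})^\top$ so that $(\tilde J,W)$ is a basis of $V$, orthonormal for the empirical second moments of batch 0. Put
$$g=\tilde P_{[K]},\qquad\omega=\|g'\|_2,\qquad\psi=g'/\omega .$$
If $\omega=0$, the output is arbitrary.

*Step 2: corrections.* For $x=(b,t)\in\mathbb R^p\times\mathbb R^{k-1}$, let
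$$J_t=\tilde J+t^\top W/\omega,\qquad U_t=(X,\psi(J_t)W),\qquad R=Y-X^\top b .$$
Sort batch $r$ by the values of $J_t$ and cut it into blocks of $\ell$ consecutive observations. For any variable $R$, let $R_{(i)}$ be its mean over the other $\ell-1$ members of the block containing $i$. Define
$$\widehat\Psi_r(x)=\frac1N\sum_{i\in\text{batch }r}U_{t,i}\,(R_i-R_{(i)}).$$
Start from $x_1=(\tilde b,0)$ and set $x_{r+1}=x_r+\gamma\widehat\Psi_r(x_r)$ for $1\le r<T$.

*Step 3: averaging.* Let $(\hat\beta,\hat t)$ be the mean of the $x_r$ over $2T_0\le r<T$. Let $\hat\theta\in\operatorname{span}(\phi_l)$ be the direction that defines $J_{\hat t}$.

*Step 4: selection.* For a threshold $\lambda_n$, put $\hat S=\{j:|\hat\beta_j|>\lambda_n\}$. Repeat Steps 1–3 using only the covariates in $\hat S$. Call the result $\hat\beta^{\,\mathrm{sel}}$, with zeros outside $\hat S$.

Differencing after sorting is due to Yatchew (1997), and the averaging follows Polyak and Juditsky (1992). Hermite expansions are a standard tool for Gaussian single-index models (Dudeja and Hsu 2018). The combination is designed so that the link never has to be estimated at any rate. Differencing removes it, and $g'$ serves only as an instrument.

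## 4 Asymptotic theory

### 4.1 Some additional notation

Write $m=\sum_jm_jH_j$. The *energy* of the link and its truncated version are
$$\mathcal E=\mathcal E(m)=\sum_{j\ge1}jm_j^2,\qquad\mathcal E_K=\sum_{j\le K}jm_j^2 .$$
The energy is finite exactly when $m$ has a locally absolutely continuous version with $\|m'\|_2<\infty$, and then $\mathcal E=\|m'\|_2^2$.

For a polynomial $P$, let $D[P]$ be the coordinatewise orthogonal projection of $P'(I)\eta$ on $\mathbb G$. By Lemma B.1, the map $P\mapsto D[P]$ extends continuously to all square-integrable functions. So the Gaussian vector $D=D[m]$ is defined even when $m'$ is not. Put
$$\eta^*=\begin{cases}\eta-m'(I)D/\mathcal E,&\mathcal E<\infty,\\ \eta,&\mathcal E=\infty,\end{cases}\qquad\quad\Sigma=\mathbb E\,\eta^*\eta^{*\top}=B_{\theta_0}-\frac{\operatorname{Var}(D)}{\mathcal E(m)} . \tag{2}$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

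### 4.2 Assumptions

The link and the laws of $\mathcal X$ and $\varepsilon$ are fixed. The dimension $p$, the parameters $\beta_0$ and $\theta_0$, and the conditional law of $X$ may vary arbitrarily with $n$, subject to the following conditions.

***Condition on the curve.*** $\mathcal X$ is a centred Gaussian element with unknown covariance, and $\|\theta_0\|\le C$.

***Condition on the link.*** The link is not almost everywhere constant. It can be written $m=m^{(1)}+m^{(2)}$, where $m^{(1)}$ is bounded and measurable, and $m^{(2)}$ is $C^1$ with a derivative of at most polynomial growth.

***Conditions on the moments.*** The error is centred, independent of $(X,\mathcal X)$, and has all moments, with $\sigma>0$. For each $q<\infty$, $\sup_{\|a\|=1}\|a^\top X\|_q$ is bounded in $n$.

***Conditions on the scalar covariates.*** The smallest eigenvalue of $B_{\mathcal X}=\mathbb E\operatorname{Var}(X\mid\mathcal X)$ is at least $c$. For every unit vector $a$, $\mathbb E(a^\top X\mid\mathcal X)=F_a(\mathcal X)$, where $F_a$ is twice continuously Fréchet differentiable and
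$$\|F_a'(\chi)\|+\|F_a''(\chi)\|\le C(1+\|\chi\|)^C .$$

***Conditions on the dimensions.*** For some $0<\delta\le1/8$, with $e_n=n^{-1/4-2\delta}$,
$$p+k\le Cn^{1/2-4\delta},\qquad\sup_{\|\theta\|\le1}\operatorname{dist}_{L^2}(\langle\theta,\mathcal X\rangle,V)\le Ce_n . \tag{3}$$

**Remark 4.1.** No smoothness is required of $\theta_0$. If the $\phi_l$ are the leading eigenfunctions of $\Gamma$, the requirements on $V$ can be met whenever the eigenvalues are $O(j^{-a})$ with $a>1$. For Brownian motion, step functions on $k\approx n^{1/3}$ equal intervals suffice.

Our assumptions and those of Novo, Aneiros and Vieu are not nested. Their curves are bounded and ours are Gaussian. We ask more of the errors and of $\mathbb E(X\mid\mathcal X)$, and much less of the link. They bound the $S\times S$ block of $B_{\theta_0}$ from below, whereas we bound $B_{\mathcal X}$. Some such strengthening is needed once $\theta_0$ is unknown: if $m$ is linear and $X$ is a linear functional of $\mathcal X$, then $\beta_0$ is not identified.

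### 4.3 Results

The assumptions of Section 4.2 are in force throughout. The first result gives the limiting behaviour of $\hat\beta$ for every link.

**Theorem 4.2.** *We have $\|\hat\beta-\beta_0\|=O_p(\sqrt{p/n})$. For any unit vectors $a=a_n$,*
$$\sqrt n\,a^\top(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^na^\top\Sigma^{-1}\eta_i^*\varepsilon_i+o_p(1).$$
*After division by $\sigma(a^\top\Sigma^{-1}a)^{1/2}$, this converges in law to $N(0,1)$.*

**Corollary 4.3 (Oracle property).** *Suppose that $\lambda_n\sqrt{n/p}\to\infty$ and $\min_{j\in S}|\beta_{0j}|/\lambda_n\to\infty$. Then $\mathbb P(\hat S=S)\to1$ and $\|\hat\beta^{\,\mathrm{sel}}-\beta_0\|=O_p(\sqrt{s/n})$. If $A_n$ has $s$ columns and a fixed number of rows, and $A_nA_n^\top\to A$, then*
$$\sqrt n\,\sigma^{-1}A_n(\Sigma_{S\times S})^{1/2}\big(\hat\beta^{\,\mathrm{sel}}_S-\beta_{0S}\big)\xrightarrow{d}N(0,A).$$

**Remark 4.4.** If $\mathcal E=\infty$, then $\Sigma=B_{\theta_0}$. Corollary 4.3 is then the limit law that Novo, Aneiros and Vieu state, in the case of the SCAD penalty. Here it holds with no prior localization of $\theta_0$, and $s$ may exceed their bound $o(n^{1/3})$. Theorem 4.2 is valid along arbitrary sequences $(\beta_0,\theta_0)$, so the gain is not superefficiency at special parameter values.

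The next result shows that $\Sigma$ cannot be improved. Consider paths in the model along which the regression function has $L^2$ derivative
$$h^\top X+l(I)+m'(I)G,\qquad\|l\|_2<\infty,\quad G\in\mathbb G,\quad G\perp I . \tag{4}$$
Here $h$ is the derivative of $\beta$, and the last term is absent if $\mathcal E=\infty$. An estimator is *regular* if its centred limit law is the same under all $n^{-1/2}$ perturbations along such paths.

**Theorem 4.5 (When the direction is free).** *Suppose that the model does not depend on $n$ and that the errors are Gaussian. Then $\hat\beta$ is regular, and the limit law of every regular estimator is a convolution of $N(0,\sigma^2\Sigma^{-1})$ with some probability law. In particular, a regular estimator with the known-direction limit $N(0,\sigma^2B_{\theta_0}^{-1})$ exists if and only if*
$$\mathcal E(m)=\infty\qquad\text{or}\qquad D=0 .$$

The energy also decides whether the direction can be estimated faster than $n^{-1/2}$. To measure the error, rescale $\hat\theta$ so that $\langle\Gamma\hat\theta,\hat\theta\rangle=1$ and $\langle\Gamma\hat\theta,\theta_0\rangle\ge0$.

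**Theorem 4.6.** *We have $\|\Gamma(\hat\theta-\theta_0)\|=O_p((n\mathcal E_K)^{-1/2})$, which is $o_p(n^{-1/2})$ when $\mathcal E=\infty$. If $\mathcal E<\infty$ and the errors are Gaussian, no estimator has error $o_p(n^{-1/2})$ along every admissible sequence of directions.*

**Remark 4.7.** Fix $\alpha<1$. In the Banach space of bounded $\alpha$-Hölder functions, the links of infinite energy form a dense $G_\delta$. Indeed, $\mathcal E$ is lower semicontinuous, and $\{\mathcal E<\infty\}$ is a linear subspace that omits Weierstrass' function. So the direction is free for a generic Hölder link. For a Lipschitz link it is free only if $D=0$.

The convergence in Theorem 4.2 is asserted link by link. Our tuning constants are chosen to keep the proofs short, and we make no claim about finite-sample performance.

## 5 An example

Suppose that $\mathbb E(X\mid\mathcal X)$ is affine in $\mathcal X$. For a polynomial $P$ and $G\perp I$,
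$$\mathbb E[P'(I)\eta G]=\mathbb E[P'(I)]\,\mathbb E[XG].$$
Since $\mathbb EP'(I)$ is the first Hermite coefficient of $P$, we get $D=m_1\{\mathbb E(X\mid\mathcal X)-\mathbb E(X\mid I)\}$. Formula (2) becomes
$$\Sigma=(1-L)\,B_{\theta_0}+L\,B_{\mathcal X},\qquad L=\frac{m_1^2}{\sum_jjm_j^2}\in[0,1].$$
The matrix $B_{\mathcal X}$ governs the model in which the effect of the curve is fully nonparametric (Aneiros, Ferraty and Vieu 2015). So $L$ is the fraction of the advantage of the single-index structure that is spent on finding the direction.

| Link $m(z)$ | $L$ |
|---|---|
| $z$ | $1$ |
| $\sin z$ | $1/\cosh1$ |
| $z^3$ | $1/3$ |
| $\operatorname{sign}(z)\lvert z\rvert^\alpha$, $\alpha>1/2$ | $(\mathbb E\lvert I\rvert^{\alpha-1})^2/\mathbb E\lvert I\rvert^{2\alpha-2}$ |
| $\operatorname{sign}(z)\lvert z\rvert^\alpha$, $0\le\alpha\le1/2$ | $0$ |
| $z$ plus any non-zero multiple of Cantor's or Weierstrass' function | $0$ |

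If $X$ is independent of $\mathcal X$, as in the simulations of Novo, Aneiros and Vieu, then $D=0$ and there is no loss for any link.

## A Proofs

We condition on an outcome of batch 0 in the event of Lemma B.2. The paragraph following that lemma defines a target $x^\circ=(\beta_0,t^\circ)$ and a radius $r_n$, with $\|x_1-x^\circ\|\le r_n$ and $C^Kr_n\to0$. All bounds are uniform over these outcomes.

### A.1 Proof of Theorem 4.2

Put $y_r=x_r-x^\circ$. As long as $\|y_r\|\le r_n$, Lemmas B.3 and B.5 give
$$y_{r+1}=(\mathrm{Id}-\gamma M)y_r+\gamma(\nu_r+\xi_r),\qquad\|\xi_r\|\le C^K(\|y_r\|+e_n)^2+\|\rho_r\|, \tag{5}$$
where $\nu_r$ is centred given the earlier batches. By Lemma B.3, $\|M\|\le C$ and $y^\top My\ge c\|y\|^2$. Hence $\|M^{-1}\|\le C$ and $\|\mathrm{Id}-\gamma M\|\le1-c\gamma$.

*Localization.* By Lemma B.5(i) and (3), the conditional second moments of $\|\nu_r\|$ and $\|\rho_r\|$ are at most $n^{-1/2-4\delta+o(1)}$ and $n^{-3/2+o(1)}$. Apply Markov's inequality and a union bound over the $T$ steps. On an event $\mathcal G$ of probability tending to one,
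$$\|\nu_r\|\le n^{-1/4-3\delta/2},\qquad\|\rho_r\|\le n^{-2/3}$$
at every step with $\|y_r\|\le r_n$. Since $C^Kr_n\to0$, at each such step
$$\|y_{r+1}\|\le(1-c\gamma/2)\|y_r\|+2\gamma n^{-1/4-3\delta/2}\le r_n .$$
By induction this holds for all $r$. As $\gamma T_0=\ell^2$, on $\mathcal G$ we obtain
$$\|y_r\|\le n^{-1/4-\delta},\qquad\|\xi_r\|\le n^{-1/2-\delta}\qquad(r\ge T_0). \tag{6}$$

*Averaging.* For $r\ge T_0$, redefine $\nu_r$ to be zero when $\|y_r\|>n^{-1/4}$. This changes nothing on $\mathcal G$. By Lemma B.5(ii), these $\nu_r$ are martingale differences with $\mathbb E(w^\top\nu_r)^2\le C/N$ for unit vectors $w$.

Unroll (5) from time $T_0$, using (6) and $\gamma\sum_j\|(\mathrm{Id}-\gamma M)^j\|\le C$. This gives
$$\|w^\top y_r1_{\mathcal G}\|_2\le CN^{-1/2}\qquad(r\ge2T_0). \tag{7}$$
Let $T'=T-2T_0$, and let $\bar y$ be the mean of the $y_r$ over $2T_0\le r<T$. Summing (5) over this range yields
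$$M\bar y=\frac1{T'}\sum_r\nu_r+\frac1{T'}\sum_r\xi_r-\frac{y_T-y_{2T_0}}{\gamma T'} .$$
We have $NT'\sim n$ and $(\gamma T'\sqrt N)^{-1}=O(\ell^{-1}n^{-1/2})$. So (6) and (7) give, uniformly over unit $w$,
$$w^\top\bar y=\frac1{T'}\sum_rw^\top M^{-1}\nu_r+\Delta_w,\qquad\mathbb E[\Delta_w^21_{\mathcal G}]=o(1/n). \tag{8}$$
In particular,
$$\mathbb E[(w^\top\bar y)^21_{\mathcal G}]\le C/n . \tag{9}$$
Summing (9) over the first $p$ coordinates proves the rate.

*Expansion.* Take $w=(a,0)$ in (8). By Lemma B.5(ii), at steps with $\|y_r\|\le n^{-1/4}$, the term $w^\top M^{-1}\nu_r$ differs from the batch mean of $a^\top\Sigma^{-1}\eta^*\varepsilon$ by a martingale difference of variance $o(1/N)$. The average of these differences is $o_p(n^{-1/2})$. The $o(n)$ observations outside the averaged batches also contribute $o_p(n^{-1/2})$. This proves the expansion.

*Normality.* We have $B_{\mathcal X}\preceq\Sigma\preceq B_{\theta_0}$, so the eigenvalues of $\Sigma$ lie in $[c,C]$. The squares of $a^\top\Sigma^{-1}\eta^*$ are uniformly integrable by Lemma B.4, and $\varepsilon$ is independent of them. Lindeberg's theorem applies. ∎

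### A.2 Proof of Corollary 4.3

Theorem 4.2 gives $\max_j|\hat\beta_j-\beta_{0j}|=o_p(\lambda_n)$, so $\mathbb P(\hat S=S)\to1$. On this event, $\hat\beta^{\,\mathrm{sel}}_S$ equals the output of Steps 1–3 in the model with covariates $X_S$. That model satisfies the assumptions. Its matrix (2) is $\Sigma_{S\times S}$, because $\eta^*$ is defined coordinatewise. Apply Theorem 4.2 to it and use the Cramér–Wold device. ∎

### A.3 Proof of Theorem 4.5

Let $\pi(z)=\mathbb E(X\mid I=z)$. For small $h\in\mathbb R^p$, consider the model with coefficients $\beta_0+h$, link $m-h^\top\pi$ and index
$$I_h=\frac{I-h^\top D/\mathcal E}{\|I-h^\top D/\mathcal E\|_2},$$
where $I_h=I$ if $\mathcal E=\infty$. By Lemma B.1(ii) and (iii), this model satisfies the assumptions.

Suppose $\mathcal E<\infty$. For a unit $G\perp I$, Lemma B.1(i) and dominated convergence give
$$\|m(I\cos z+G\sin z)-m(I)-z\,m'(I)G\|_2^2\le\sum_jm_j^2\min(4jz^2,4j^2z^4)=o(z^2). \tag{10}$$
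So, whether or not $\mathcal E$ is finite, the regression function of this submodel has $L^2$ derivative $\eta^*$ at $h=0$. With Gaussian errors, the submodel is differentiable in quadratic mean. Its score is $\eta^*\varepsilon/\sigma^2$ and its information is $\Sigma/\sigma^2$. The convolution statement is now Hájek's theorem (van der Vaart 1998, Theorem 8.8).

From the definition of $\eta^*$,
$$\mathbb E[\eta^*l(I)]=0,\qquad\mathbb E[\eta^*X^\top]=\Sigma,$$
and $\mathbb E[\eta^*m'(I)G]=0$ if $\mathcal E<\infty$. So the influence function $\Sigma^{-1}\eta^*\varepsilon$ has covariance $h$ with the score of the path (4). By Le Cam's third lemma, $\hat\beta$ is regular.

If $\mathcal E=\infty$ or $D=0$, then $\hat\beta$ has the known-direction limit. Otherwise $a^\top\Sigma^{-1}a>a^\top B_{\theta_0}^{-1}a$ for some $a$, and the convolution statement excludes that limit. ∎

### A.4 Proof of Theorem 4.6

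Let $\hat I=J_{\hat t}/\|J_{\hat t}\|_2$. Then $\Gamma(\hat\theta-\theta_0)=\mathbb E[(\hat I-I)\mathcal X]$, where the expectation is over a new observation. By (6), (12) and (13), on $\mathcal G$,
$$\Gamma(\hat\theta-\theta_0)=\frac1{\omega\tau}\,\mathbb E[\mathcal XW^{\perp\top}]\,(\hat t-t^\circ)+O(n^{-1/2-2\delta}).$$
The operator $\mathbb E[\mathcal XW^{\perp\top}]$ has squared Hilbert–Schmidt norm at most $C\operatorname{tr}\Gamma$. By (9), the first term is therefore $O_p(\omega^{-1}n^{-1/2})$. Since $\omega^2\sim\mathcal E_K\le CK$, the rate follows.

Now let $\mathcal E<\infty$, and fix $\theta_0$ and a unit $G=\langle\theta_1,\mathcal X\rangle\perp I$. By (10), the samples with indices $I$ and $I\cos(n^{-1/2})+G\sin(n^{-1/2})$ have mutually contiguous laws. The two directions are at distance at least $cn^{-1/2}$ in the norm $\|\Gamma\cdot\|$, for either choice of sign. So no estimator has error $o_p(n^{-1/2})$ under both. ∎

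## B Technical lemmas

### B.1 Known facts

We use the following properties of Hermite polynomials (see Janson 1997).

**(H1)** For unit $G,J\in\mathbb G$, $\mathbb E(H_j(G)\mid J)=(\mathbb EGJ)^jH_j(J)$. Moreover, $H_j(G)$ is orthogonal to all polynomials of degree below $j$ in elements of $\mathbb G$.

**(H2)** $H_j'=\sqrt jH_{j-1}$ and $zH_j'=jH_j+\sqrt{j(j-1)}H_{j-2}$. The three-term recurrence gives $|H_j(z)|\le(1+|z|)^j$.

**(H3)** A polynomial $P$ of degree $d$ in Gaussian variables satisfies $\|P\|_q\le(q-1)^{d/2}\|P\|_2$ for $q\ge2$.

By (H2), the operator $z\,d/dz$ has norm at most $2d$ on univariate polynomials of degree at most $d$. Exponentiating it gives

**(H4)** $\|P(\tau\,\cdot)-P\|_2\le(e^{2d|\log\tau|}-1)\|P\|_2$ for $\tau>0$.

### B.2 Additional notation

For $J\in\mathbb G$, put $J^\perp=J-\mathbb E[JI]\,I$ and $\eta_J=X-\mathbb E(X\mid J)$. For $x=(b,t)$, put
$$\widetilde U_t=U_t-\mathbb E(U_t\mid J_t),\qquad\Psi(x)=\mathbb E[\widetilde U_t(Y-X^\top b)].$$
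Finally, let $U^\circ=(\eta,\psi(I)W^\perp)$ and $M^\circ=\mathbb E\,U^\circ U^{\circ\top}$.

### B.3 Results

Part (iv) of the first lemma is what allows rough links. The bias caused by a wrong direction has a linear expansion with a quadratic remainder, whatever the link.

**Lemma B.1.** *Let $a\in\mathbb R^p$ and $G\in\mathbb G$ have unit norm, with $G\perp I$. Let $J=I\cos z+G\sin z$.*

*(i) $\|H_j(J)-H_j(I)\|_2\le\sqrt j\,|z|$ and $\|H_j(J)-H_j(I)-zH_j'(I)G\|_2\le2jz^2$.*

*(ii) Let $f_j$ be the component of degree $j$ in the Hermite expansion of $\mathbb E(a^\top X\mid I,G)$. Then $\sum_jj^2\|f_j\|_2^2\le C$. Moreover, $v\mapsto\mathbb E(a^\top X\mid J=v)$ is $C^1$, with derivative bounded by $C(1+|v|)^C$.*

*(iii) For every polynomial $P$, $D[P]\perp I$ and $a^\top D[P]=\langle d,\mathcal X\rangle$, where $d\in\mathcal H$ is linear in $P$ and $\|d\|\le C\|P\|_2$. Hence $D[\cdot]$ extends to $L^2$ with the same properties.*

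*(iv) $\|a^\top(\eta_J-\eta)\|_2\le C|z|$ and $\big|\mathbb E[a^\top\eta_J\,m(I)]+z\,\mathbb E[a^\top D\,G]\big|\le Cz^2$.*

*Proof.* (i) The variable $\dot J=dJ/dz$ is standard normal and independent of $J$. The first derivative of $H_j(J)$ in $z$ is $H_j'(J)\dot J$, of norm $\sqrt j$. The second is $H_j''(J)\dot J^2-H_j'(J)J$, of norm at most $4j$ by (H2). Apply Taylor's formula.

(ii) Put $h_G=\mathbb E[G\mathcal X]$, so that $\|h_G\|\le\|\Gamma\|^{1/2}$. Then $\mathcal X=Ih_I+Gh_G+\mathcal X'$, with $\mathcal X'$ independent of $(I,G)$. The function $f(u,v)=\mathbb EF_a(uh_I+vh_G+\mathcal X')$ is $C^2$. Its first two derivatives have polynomial growth, uniformly in $a$, $I$ and $G$. By (H2),
$$\sum_jj^2\|f_j\|_2^2=\mathbb E\|\nabla f\|^2+\mathbb E\|\nabla^2f\|_{HS}^2\le C .$$
The same representation with $J$ alone gives the second statement.

(iii) Orthogonality to $I$ follows from $\mathbb E(\eta\mid I)=0$. Gaussian integration by parts, first in $G$ and then in $I$, gives
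$$\mathbb E[P'(I)\,a^\top\eta\,G]=\mathbb E[P'(I)\langle F_a'(\mathcal X),h_G\rangle]=\langle d_0,h_G\rangle,$$
where $d_0=\mathbb E[P(I)\{IF_a'(\mathcal X)-F_a''(\mathcal X)h_I\}]$. Thus $a^\top D[P]=\langle d_0,\mathcal X\rangle^\perp$. We have $\|d_0\|\le C\|P\|_2$ by the Cauchy–Schwarz inequality, and $\|\theta_0\|\le C$. The claim follows.

(iv) We have $\mathbb E(a^\top X\mid J)=\sum_j\mathbb E[f_jH_j(J)]H_j(J)$. By (i), its squared distance from $\mathbb E(a^\top X\mid I)$ is at most $4z^2\sum_jj\|f_j\|_2^2$. This is the first bound.

By (H1),
$$\mathbb E[a^\top\eta_J\,m(I)]=\sum_jm_j\,\mathbb E\big[f_j\{H_j(I)-(\cos z)^jH_j(J)\}\big].$$
By continuity of $D[\cdot]$,
$$\mathbb E[a^\top D\,G]=\sum_jm_j\,\mathbb E[f_jH_j'(I)G].$$
Use (i) and $|1-(\cos z)^j|\le jz^2/2$. The quantity to be bounded is at most $3z^2\sum_j|m_j|\,j\|f_j\|_2$, which is at most $Cz^2\|m\|_2$ by (ii). ∎

**Lemma B.2.** *With probability tending to one, and after replacing $(I,m)$ by $(-I,m(-\,\cdot))$ if necessary,*
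$$\|\operatorname{Var}(\tilde J,W)-\mathrm{Id}\|\le n^{-1/5},\qquad\|\tilde b-\beta_0\|+\|\tilde J-I\|_2+\|g-m_{[K]}\|_2\le C/K_0 .$$

The replacement changes neither the model nor $\eta^*$.

*Proof.* The first bound follows from the usual $O_p(\sqrt{k/N})$ bound for Gaussian sample covariance matrices.

Let $I_V$ be the normalized projection of $I$ on $V$, so that $\|I_V-I\|_2\le Ce_n$. Put
$$f^*=X^\top\beta_0+m_{[K_0]}(I_V),\qquad\zeta=Y-f^*,\qquad\tilde f=X^\top\tilde b+\tilde P(\tilde J).$$
Consider $f=v^\top X+Q$, where $Q$ is a polynomial of degree at most $K_0$ in elements of $V$. The bound on $B_{\mathcal X}$ gives $\|v\|\le C\|f\|_2$.

The variable $(m-m_{[K_0]})(I)$ is orthogonal to $Q$. By Lemma B.1(ii), its inner product with $v^\top X$ is at most $C\|v\|/K_0$ in absolute value. Also, $\|m_{[K_0]}(I)-m_{[K_0]}(I_V)\|_2\le C\sqrt{K_0}\,e_n$ by Lemma B.1(i). Hence, for some constant $C_1$,
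$$|\mathbb E\zeta f|\le C_1\|f\|_2/K_0 .$$

Set $\varsigma=8C_1/K_0$. Let $\mathcal F$ be the set of variables
$$f=v^\top X+P(J)-\lambda\,m_{[K_0]}(I_V)\quad\text{with}\quad\|f\|_2=\varsigma,$$
where $J\in V$ has unit norm, $\deg P\le K_0$ and $0\le\lambda\le1$. On $\mathcal F$ we have $\|v\|+\|P\|_2\le C$.

By (H3), each $L^q$ norm of $\zeta$ and of $f\in\mathcal F$ is at most $n^{o(1)}$. So $\bar\zeta=\zeta1\{|\zeta|\le n^{1/10}\}$ agrees with $\zeta$ on the batch with probability tending to one, and $\|\zeta-\bar\zeta\|_2=o(\varsigma)$.

The variable $f^2-2\bar\zeta f$ has mean at least $2\varsigma^2/3$. It is bounded below by $-n^{1/5}$, and its second moment is at most $n^{o(1)}$. By the one-sided Bernstein inequality, its batch mean falls below $\varsigma^2/2$ with probability at most $\exp(-n^{4/5-o(1)})$.

With probability tending to one, all the $X_i$ and all the vectors of orthonormal coordinates of $V$ in the batch have norm at most $n$. The batch mean is then $n^{CK_0}$-Lipschitz in $(v,P,J,\lambda)$. These parameters are bounded and have total dimension at most $\sqrt n$. Take a union bound over a net of $\mathcal F$ of log-cardinality at most $n^{1/2+o(1)}$. With probability tending to one, the batch mean of $f^2-2\zeta f$ exceeds $\varsigma^2/4$ for every $f\in\mathcal F$.

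Suppose that $\|\tilde f-f^*\|_2>\varsigma$. Then $\lambda(\tilde f-f^*)\in\mathcal F$ for some $\lambda<1$. By convexity and the definition of $\tilde f$, the batch mean for this element is at most $1/n$, a contradiction. So $\|\tilde f-f^*\|_2\le\varsigma$, and therefore
$$\|\tilde b-\beta_0\|+\|\tilde P(\tilde J)-m_{[K_0]}(I)\|_2\le C\varsigma .$$

Let $\rho$ be the correlation of $\tilde J$ and $I$, which we may take to be non-negative. Fix $j_0\ge1$ with $m_{j_0}\ne0$. By (H1), the squared distance from $m_{[K_0]}(I)$ to the functions of $\tilde J$ is
$$\sum_{j\le K_0}m_j^2(1-\rho^{2j})\ge m_{j_0}^2(1-\rho^2).$$
Hence $1-\rho^2\le C\varsigma^2$, which bounds $\|\tilde J-I\|_2$.

By (H1) again, the Hermite coefficients of $\tilde P(\|\tilde J\|_2\,\cdot)$ are within Euclidean distance $C\varsigma$ of $(m_j\rho^j)_{j\le K_0}$. Since $1-\rho^j\le CK_0\varsigma^2\le C\varsigma$, (H4) gives $\|\tilde P-m_{[K_0]}\|_2\le C\varsigma$. Truncation at degree $K$ preserves this bound. ∎

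**The target.** From now on we work in the event of Lemma B.2. Note that $C^K/K_0\to0$ for every constant $C$. By (H2),
$$\|g'-m_{[K]}'\|_2\le C\sqrt K/K_0,\qquad\omega=\sqrt{\mathcal E_K}+o(1)\in[c,C\sqrt K]. \tag{11}$$

There is a unique $t^\circ$ for which $J^\circ=J_{t^\circ}$ is a multiple $\tau I_V$ of $I_V$. It satisfies $|\tau-1|\le C/K_0$ and $\|t^\circ\|\le C\omega/K_0$. Put $x^\circ=(\beta_0,t^\circ)$ and $r_n=C\sqrt K/K_0$, with $C$ large enough that $\|x_1-x^\circ\|\le r_n$.

The projection of $J^{\circ\perp}$ on $V$ is $\operatorname{dist}(I,V)^2J^\circ$, and $\|J^{\circ\perp}\|_2\le Ce_n$. Therefore, for all $G\in\mathbb G$,
$$|\mathbb E[J^{\circ\perp}G]|\le Ce_n\{e_n\|G\|_2+\operatorname{dist}(G,V)\}. \tag{12}$$

For $y=x-x^\circ$ with $\|y\|\le r_n$, put $\varrho=\|y\|+e_n$. Then $\|J_t-\tau I\|_2\le C\varrho$. Write
$$\bar J=J_t/\|J_t\|_2=I\cos z+G\sin z,$$
with $G\perp I$ of unit norm and $|z|\le C\varrho$. Since $G\sin z=J_t^\perp/\|J_t\|_2$, each of $zG$, $\bar J-I$ and $\bar J\cos z-I$ equals
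$$\frac1\tau\Big\{J^{\circ\perp}+\frac{(t-t^\circ)^\top W^\perp}{\omega}\Big\}+O(\varrho^2)\quad\text{in }L^2 . \tag{13}$$

**Lemma B.3.** *The eigenvalues of $M^\circ$ lie in $[c,C]$. There is a matrix $M$, not depending on $x$, such that $\|M-M^\circ\|\to0$ and, uniformly over $\|y\|\le r_n$ and unit $w$,*
$$\|\Psi(x)+My\|\le C^K\varrho^2,\qquad\|w^\top(\widetilde U_t-U^\circ)\|_2\to0 .$$

*Proof.* The vector $W^\perp$ is independent of $I$, and $\operatorname{Var}(W^\perp)=\mathrm{Id}+o(1)$. Let $w=(a,v)$. The norm $\|w^\top U^\circ\|_2$ is at most $C\|w\|$. It is at least $c\|a\|$ by the bound on $B_{\mathcal X}$, and at least $\|v\|/2-C\|a\|$ by the triangle inequality. This proves the first claim.

We have $\widetilde U_t=(\eta_{J_t},\psi(J_t)\{W-\mathbb E[W\bar J]\bar J\})$. By (H3) and (H4), $\psi$ and $\psi'$ have $L^8$ norm at most $C^K$ under any centred normal law with standard deviation in $[1/2,2]$. Put $U^\tau=(\eta,\psi(\tau I)W^\perp)$. The mean value theorem and Lemma B.1(iv) give
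$$\|w^\top(\widetilde U_t-U^\tau)\|_2\le C^K\varrho .$$
By (H4), $\|w^\top(U^\tau-U^\circ)\|_2\le CK/K_0$. These two bounds prove the last claim. The first also gives
$$\mathbb E[\widetilde U_tX^\top](b-\beta_0)=\mathbb E[U^\tau\eta^\top](b-\beta_0)+O(C^K\varrho^2).$$

It remains to expand $\mathbb E[\widetilde U_t\,m(I)]$. By Lemma B.1(iii) and (3), $\operatorname{dist}(a^\top D,V)\le Ce_n$ for unit $a$. So Lemma B.1(iv), (12) and (13) show that its first block is
$$-\frac{\mathbb E[DW^\top]}{\omega\tau}(t-t^\circ)+O(\varrho^2).$$

The second block of $\widetilde U_t$ is a polynomial of degree at most $K$. By (H1) we may therefore replace $m$ by $m_{[K]}$ there. Put $\kappa=\mathbb E[m_{[K]}'(I)\psi(\tau I)]$. Gaussian integration by parts, followed by (12) and (13), shows that the second block of $\mathbb E[\widetilde U_t\,m(I)]$ is
$$\mathbb E[m_{[K]}'(I)\psi(J_t)]\;\mathbb E[W(I-\bar J\cos z)]=-\frac{\kappa\operatorname{Var}(W^\perp)}{\omega\tau}(t-t^\circ)+O(C^K\varrho^2).$$
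So the expansion of $\Psi$ holds with
$$M=\begin{pmatrix}B_{\theta_0}&\mathbb E[DW^\top]/(\omega\tau)\\[2pt]\mathbb E[\psi(\tau I)W^\perp\eta^\top]&\kappa\operatorname{Var}(W^\perp)/(\omega\tau)\end{pmatrix}.$$

The upper right block of $M^\circ$ is $\mathbb E[D[g]W^\top]/\omega$, and $\|g-m\|_2\to0$. Also $\kappa=\omega+o(1)$, by (11) and (H4). Comparing blocks gives $\|M-M^\circ\|\to0$. ∎

The next lemma is the only step in the analysis of $\hat\beta$ that distinguishes finite from infinite energy.

**Lemma B.4.** *Let $w_a=M^{-\top}(a,0)$. Uniformly over unit $a$ and $\|y\|\le r_n$,*
$$\|w_a^\top\widetilde U_t-a^\top\Sigma^{-1}\eta^*\|_2\to0 .$$
*The variables $(a^\top\Sigma^{-1}\eta^*)^2$ are uniformly integrable over $a$ and $n$.*

*Proof.* By Lemma B.3, we may replace $w_a^\top\widetilde U_t$ by $(a,0)^\top(M^\circ)^{-1}U^\circ$. By block inversion this equals $a^\top(\mathbb E\check\eta\check\eta^\top)^{-1}\check\eta$, where $\check\eta$ is the residual of $\eta$ after projection on the span of $\psi(I)W^\perp$. If $\Pi$ is the projection on the span of $W^\perp$, then
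$$\check\eta=\eta-\frac{g'(I)}{\omega^2}\,\Pi D[g].$$

The variable $a^\top D$ is orthogonal to $I$ and lies within $Ce_n$ of $V$. Moreover $\|\tilde J^\perp\|_2\to0$ and $\|g-m\|_2\to0$. It follows that $\|a^\top(\Pi D[g]-D)\|_2\to0$, uniformly in $a$. Both $\Pi D[g]$ and $D$ are independent of $I$.

If $\mathcal E<\infty$, then (11) gives $g'/\omega^2\to m'/\mathcal E$ in $L^2$. If $\mathcal E=\infty$, then $\|g'/\omega^2\|_2=1/\omega\to0$. In both cases $\sup_a\|a^\top(\check\eta-\eta^*)\|_2\to0$, which proves the first claim.

For the second, $a^\top\Sigma^{-1}\eta$ is bounded in $L^4$. The remaining term, if present, is $m'(I)$ times an independent centred Gaussian variable of bounded variance. ∎

**Lemma B.5.** *For fixed $x$ with $\|y\|\le r_n$, one can write $\widehat\Psi_r(x)=\Psi(x)+\nu+\rho$, with $\mathbb E\nu=0$, so that the following hold uniformly over $x$ and over unit $w$ and $a$.*

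*(i) $\mathbb E(w^\top\nu)^2\le C^K/N$ and $\mathbb E(w^\top\rho)^2\le n^{-2+o(1)}$.*

*(ii) If $\|y\|\le n^{-1/4}$, then $\mathbb E(w^\top\nu)^2\le C/N$ and*
$$\mathbb E\Big(w_a^\top\nu-\frac1N\sum_{i\in\text{batch }r}a^\top\Sigma^{-1}\eta_i^*\varepsilon_i\Big)^2=o(1/N).$$

*Proof.* Write $J=J_t$. For variables $u$ and $Q$ with $\mathbb E(u\mid J)=0$, define the bilinear statistic
$$\Lambda(u,Q)=\sum_iu_i(Q_i-Q_{(i)})-N\,\mathbb E[uQ].$$
Given the values of $J$, the blocks are fixed and the observations are independent. So $\Lambda$ is centred. We claim that
$$\|\Lambda(u,Q)\|_2\le C\sqrt N\,\min\{\|u\|_4\|Q\|_4,\ \|u\|_2\|Q\|_\infty\}. \tag{14}$$

This bound is clear for $\sum_i(u_iQ_i-\mathbb E[uQ])$. For the rest, split $Q=\bar Q+\tilde Q$ with $\bar Q=\mathbb E(Q\mid J)$. Put $v=\mathbb E(u^2\mid J)$ and $q=\mathbb E(Q^2\mid J)$. Given the values of $J$, the sum $\sum_iu_i\bar Q_{(i)}$ has second moment at most $\sum_iv_iq_{(i)}$. The sum $\sum_iu_i\tilde Q_{(i)}$ has second moment at most $2(\ell-1)^{-1}\sum_iv_iq_{(i)}$. The map $(q_i)\mapsto(q_{(i)})$ is doubly stochastic, so Hölder's inequality gives (14).

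We need one more bound. Let $f$ satisfy $|f'(v)|\le C^K(1+|v|)^{C+K}$, and let each $L^q$ norm of $Q$ be at most $n^{o(1)}$. Then
$$\Big\|\sum_i\{f(J)_i-f(J)_{(i)}\}\,Q_i\Big\|_2\le n^{o(1)} . \tag{15}$$
Indeed, the blocks occupy disjoint intervals. So the sum is at most $\ell\max_i|Q_i|$ times the variation of $f$ over the sample range. That variation is at most $C^K(1+\max_i|J_i|)^{C+K}$. Both factors have $L^4$ norm at most $n^{o(1)}$.

(i) Define $\nu$ by $w^\top\nu=\Lambda(w^\top\widetilde U_t,R)/N$. Its bound follows from (14) and (H3).

Let $f(J)=\mathbb E(w^\top U_t\mid J)$. The averaging map is symmetric, so
$$Nw^\top\rho=\sum_i\{f(J)_i-f(J)_{(i)}\}R_i .$$
By Lemma B.1(ii) and (H2), (15) applies to this sum.

(ii) Put $u=w^\top\widetilde U_t$, so that $\|u\|_2\le C$ and $\|u\|_4\le C^K$. Let $h$ be a fixed smooth compactly supported function with $|h|\le\sup|m^{(1)}|$, and put $f=h+m^{(2)}$. Decompose
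$$R=\varepsilon+(m^{(1)}-h)(I)+\{f(I)-f(\bar J)-X^\top(b-\beta_0)\}+f(\bar J).$$

The term in braces has $L^4$ norm $O(n^{-1/4})$. By (14), it contributes $o(\sqrt N)$ to $\|\Lambda(u,R)\|_2$. So does $f(\bar J)$, by (15) with $Q=u$. For the error term,
$$\Lambda(u,\varepsilon)=\sum_iu_i\varepsilon_i-\sum_iu_{(i)}\varepsilon_i,$$
and the last sum has variance $\sigma^2N\|u\|_2^2/(\ell-1)$. Thus, in $L^2$,
$$Nw^\top\nu=\sum_iu_i\varepsilon_i+\Lambda\big(u,(m^{(1)}-h)(I)\big)+o(\sqrt N). \tag{16}$$
Taking $h=0$ and using the second bound in (14) gives $\mathbb E(w^\top\nu)^2\le C/N$.

Now take $w=w_a$, which has bounded norm, and fix $\epsilon>0$. By Lemma B.4, there is $A$ such that $\|u1\{|u|>A\}\|_2\le\epsilon$ for all large $n$. Truncate $u$ at $A$ and centre both parts given $J$. This gives $u=u'+u''$, with $|u'|\le2A$ and $\|u''\|_2\le\epsilon$.

Choose $h$ with $\|m^{(1)}-h\|_4\le\epsilon/A$. Apply the first bound in (14) to $u'$ and the second to $u''$. The middle term of (16) then has norm at most $C\epsilon\sqrt N$. By Lemma B.4, replacing $u_i$ by $a^\top\Sigma^{-1}\eta_i^*$ in the first term costs $o(\sqrt N)$. Since $\epsilon$ is arbitrary, the proof is complete. ∎
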